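\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cut}[1]{[\![#1]\!]}
\newcommand{\be}{\bar\epsilon}
\newcommand{\guc}{\gamma_{\rm uc}}

\begin{document}
\title{Broken Replica Symmetry at the Edge of the Easy Phase\\
of Biased 1-in-3 Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the uniform measure on the solutions of random
$\epsilon$--1-in-3 SAT, for negation probabilities $\epsilon$ at which
the whole SAT phase is Easy. For every $0.273\le\epsilon<1/2$ we prove
that replica symmetry is broken at almost every connectivity in some
interval ending at the SAT/UNSAT threshold. Numerical work had indicated
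such an interval only for $\epsilon\lesssim0.33$. The range cannot include
$\epsilon=1/2$, where replica symmetry holds up to the threshold.
\end{abstract}

\maketitle

\section{Introduction}

Maneva, Meltzer, Raymond, Sportiello and Zdeborov\'a~\cite{Hike} charted
the phases of random 1-in-3 SAT with biased negations, with details given
in~\cite{RSZ}. One of their findings is a region where a greedy
algorithm provably finds solutions, although the cavity method says that
replica symmetry (RS) is broken. We ask how far this region reaches
towards the unbiased problem, and prove that it reaches all the way.

A 1-in-3 clause asks that exactly one of its three literals be True. Our
random formula $\Phi$ has $N$ variables $\sigma_i\in\{0,1\}$ and a Poisson
number of independent clauses, with mean $\gamma N/3$. Each clause picks
three distinct variables uniformly and negates each of them independently
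with probability $\epsilon\le1/2$. Unit Clause propagation refutes the
formula when the mean connectivity $\gamma$ exceeds
\[
 \guc(\epsilon)=\frac1{4\epsilon(1-\epsilon)} .
\]
This bound is exact at $\epsilon=1/2$~\cite{ACIM}. More generally, for
$0.273\le\epsilon\le1/2$ and $\gamma<\guc$, the Short Clause Heuristics
(SCH) finds a solution with probability bounded away from
zero~\cite[Sec.~II\,A and App.~A]{RSZ}. The only fact that we import about
the model is the consequence
\begin{equation}\label{eq:sat}
 \liminf_{N\to\infty}\Prob(\Phi\text{ is SAT})>0
 \qquad(0.273\le\epsilon\le1/2,\ \ \gamma<\guc).
\end{equation}

The stability of the RS solution was examined numerically in~\cite{RSZ}.
The instability line lay inside the SAT phase for small $\epsilon$, and
appeared to merge with $\guc$ for
$\epsilon>0.33\pm0.02$~\cite[Fig.~3]{RSZ}. This would make the weakly
biased problem resemble random 2-SAT, which is replica symmetric
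throughout its SAT phase~\cite{2SAT}. We show that the two lines do not
merge at any $\epsilon\in[0.273,1/2)$.

An unstable cavity solution is not in itself a statement about finite
formulas. It has been turned into one for the Sherrington--Kirkpatrick
model, by interpolation~\cite{Ton}, and for sparse models whose
constraints favour no value of a variable~\cite{CEJKK,CKM}. The latter
include 3-colouring, where condensation occurs by mean degree $4$, while an
algorithm works up to $4.03$~\cite{AM}. Symmetry breaking is also known for
$K$-SAT at large $K$ and low temperature~\cite{CMR}. These results do not
cover our problem: a 1-in-3 clause favours False literals, and the cavity
fields have a non-trivial law that is not known explicitly. We use a
different argument, which needs neither interpolation nor uniqueness of
the cavity solution.

\section{Results}

When $\Phi$ is SAT, let $\langle\cdot\rangle$ and $\cov$ refer to a
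uniformly random solution. Define
\begin{equation}
 Q_N(\gamma)=\E\Big[\ind\{\Phi\text{ is SAT}\}\,
 \frac1{N^2}\sum_{i,j=1}^N\cov(\sigma_i,\sigma_j)^2\Big].
\end{equation}
Thus $NQ_N$ is the spin-glass susceptibility, and $Q_N$ is a lower bound
on the mean variance of the overlap $N^{-1}\sum_i\sigma_i\sigma_i'$ of two
solutions. As is usual~\cite{CP}, \emph{replica symmetry} means
$Q_N\to0$. Our main result is a lower bound on the susceptibility of the
largest possible order.

\begin{theorem}\label{th:main}
For every $\epsilon\in[0.273,1/2)$ there is $\gamma_0<\guc(\epsilon)$ such
that
\[
 \liminf_{N\to\infty}\int_I Q_N(\gamma)\,d\gamma>0
\]
for every set $I\subset(\gamma_0,\guc)$ of positive Lebesgue measure. In
particular, $\limsup_N Q_N(\gamma)>0$ for almost every
$\gamma\in(\gamma_0,\guc)$.
\end{theorem}

The whole interval lies in the Easy-SAT phase of SCH. A short
complementary argument, adapted from the treatment of 2-SAT
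in~\cite{2SAT}, shows that the interval closes as the bias vanishes.

\begin{theorem}\label{th:rs}
If $0\le\epsilon\le1/2$ and $\gamma<1/(2(1-\epsilon))$, then
$Q_N(\gamma)\to0$. Hence $\gamma_0\ge2\epsilon\,\guc$ in
Theorem~\ref{th:main}, and at $\epsilon=1/2$ replica symmetry holds for
all $\gamma<\guc=1$.
\end{theorem}

Theorem~\ref{th:main} rests on a result about the cavity equations. Put
\begin{equation}
 \be=1-\epsilon,\qquad s=2\epsilon\be,\qquad \bar s=1-s,\qquad
 \kappa=\frac{\bar s^3-s^3}{s^2},\qquad x\oplus y=\log(e^x+e^y),
\end{equation}
so that $\guc=1/(2s)$. The number $\kappa$ decreases with $\epsilon$. It
equals $1$ at $\epsilon^*=0.2726\ldots$ and $0$ at $\epsilon=1/2$. The
letter $J$ denotes an independent sign, equal to $-1$ with probability
$\epsilon$, and primed or indexed random variables are independent copies.
An \emph{RS solution} is the law $\pi$ of a real random variable $H$ such
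that
\begin{equation}\label{eq:rde}
 H\overset{\rm law}=-\sum_{a=1}^{{\rm Poisson}(\gamma)}J_az_a,
 \qquad z=h\oplus h',\qquad h=JH .
\end{equation}
Here $H$ and $h$ are the log-odds of a variable and of a literal. Up to a
factor $2$ in the fields, these are the soft-field equations
of~\cite[Sec.~III\,D]{RSZ}.

To define stability, let $S_{+}$ be the $2\times2$ identity matrix, and
\[
 S_-=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
 D_x=\begin{pmatrix}e^{-x/2}&0\\0&e^{x/2}\end{pmatrix},\qquad
 U_x=\begin{pmatrix}1&0\\e^x&1\end{pmatrix}.
\]
On a tree, the weights of the values $0,1$ of a variable are carried to
its parent by the matrix $M=D_HS_{-J}U_hS_{J'}$. Its four inputs are
independent: $J'$ and $J$ are the signs of the child and of the parent in
their clause, $h$ is the field of the third literal, and $H$ is the field
that the parent receives from its other clauses. With $\|\cdot\|$ the
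operator norm, set
\begin{equation}\label{eq:lambda}
 \lambda_L=(2\gamma)^L\,\E\,\|M_1\cdots M_L\|^{-4}.
\end{equation}
The norm is at least $1$, since the determinant is $\pm1$. We call $\pi$
\emph{unstable} if $\lambda_L>1$ for some $L$, and \emph{stable}
otherwise. Note that $\lambda_{kL}\ge\lambda_L^k$. Up to a constant,
$\lambda_L$ is a lower bound on the contribution of distance $L$ to the
susceptibility of the tree, so an unstable solution also fails the test
of~\cite[Sec.~III\,E]{RSZ}.

\begin{theorem}\label{th:cavity}
For every $\epsilon\in(\epsilon^*,1/2)$ there is $\gamma_0<\guc$ such that,
for every $\gamma\in(\gamma_0,\guc]$, every RS solution is unstable.
\end{theorem}

The instability comes from rare, very large fields. At $\guc$ the chains
of implications form a critical branching process, and we show that
$\E|H|=\infty$. Along a chain the field performs a symmetric heavy-tailed
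random walk. A perturbation carried by the chain is damped when the field
is of order one. At a large field $t$, instead, it is amplified at a rate
proportional to $\kappa\,\Prob(|H|>t)$, because two False literals force
the third. For $0<\kappa<1$ the amplification wins. We prove this in
Appendix~\ref{app:crit}, using an exact self-adjoint representation of the
matrix products in \eqref{eq:lambda}. Appendix~\ref{app:tight} carries the
result below $\guc$ by a uniform bound on the fields.

Appendix~\ref{app:rsb} returns to finite formulas. If replica symmetry
held, the instability would let us estimate a solution from an arbitrarily
small fraction of its bits. Estimates of many independent solutions would
then reveal more about a set of hidden clauses than those bits can encode.
Theorem~\ref{th:rs} is proved in Appendix~\ref{app:rs}.

\section{Concluding Remarks}

For $0.273\le\epsilon\le1/2$ the SAT/UNSAT transition is located by the
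same branching argument as in 2-SAT. Within this range, only the unbiased
problem stays replica symmetric up to it. The coexistence of a
successful heuristic with broken symmetry, noticed in~\cite{Hike}, occurs
at every other $\epsilon$ of the range.

Our proof uses compactness and gives no explicit lower bound on
$\guc-\gamma_0$. It does suggest why the interval was not seen
numerically. The amplification matters only at scales $T$ where
$\kappa\,\E\min(|H|,T)$ exceeds a constant, and
$\kappa\sim3(1-2\epsilon)^2$ near $\epsilon=1/2$. If the tail of $|H|$ is
close to $1/t$, the interval should be exponentially thin in
$(1-2\epsilon)^{-2}$. This estimate is heuristic.

We have not determined the number of steps of symmetry breaking, nor
removed the exceptional null set of connectivities in
Theorem~\ref{th:main}. It would also be interesting to know whether
solutions can be sampled efficiently in this interval, where they are easy
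to find.

\appendix

\section{Instability on the Unit Clause line}\label{app:crit}

In this appendix $0<\kappa<1$, $\gamma=1/(2s)$, and $H$ solves
\eqref{eq:rde}. We prove that its law is unstable. Constants may depend on
$\epsilon$ and on this law. We write $x^\pm=\max(\pm x,0)$ and, for $t>0$,
\[
 f(t)=\Prob(|H|>t),\qquad a(t)=\Prob(h>t),\qquad b(t)=\Prob(h<-t).
\]
The field $H$ is not identically zero, since that would give $z=\log2$.
Being compound Poisson it is unbounded, so $a(t)>0$ for all $t$.

Fix a scale $T\ge1$ and let a hat denote division by $T$. Put
\[
 \cut x=\min(|x|,1),\qquad X=|\hat H|,\qquad m_j=\E\cut X^j .
\]
Then $1/T=O(m_1)$, $m_1^2\le m_2\le m_1$, and $m_1\to0$ as $T\to\infty$.
Since $|z|\le|h|+|h'|+\log2$, we have $\E\cut{\hat z}^j=O(m_j)$.

\subsection{The cavity equation at large fields}

For $j=1,2$ let $\mathcal G_j$ be the class of Lipschitz functions with
$g(0)=0$, $|g|\le1$ and $|g'(x)|\le\cut x^{j-1}$. Put
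$r_1=\E\min(X,X',1)+1/T$ and $r_2=m_1^2$.

\begin{lemma}\label{lem:first}
Uniformly in $T\ge1$ and $g\in\mathcal G_j$, up to errors $O(r_j)$,
\[
 \gamma\,\E g(\hat z)=\E g(X),\qquad
 \E g(\hat H)=\epsilon\,\E g(X)+\be\,\E g(-X),\qquad
 \E g(\hat h)=s\,\E g(X)+\bar s\,\E g(-X).
\]
\end{lemma}

\begin{proof}
Let $\omega(x,y)$ be $\min(\cut x,\cut y)$ if $j=1$, and $\cut x\cut y$ if
$j=2$. It is non-decreasing and subadditive in $|x|$ and in $|y|$, so
$\E\omega(\hat z,\hat z')=O(r_j)$. The bounds on $g$ give
$|g(x+y)-g(x)-g(y)|\le3\omega(x,y)$. By induction,
$|g(\sum x_a)-\sum g(x_a)|\le3\sum_{a<a'}\omega(x_a,x_{a'})$. Hence
\begin{equation}\label{eq:onejump}
 \E g(\hat H)=\gamma\,\E[\epsilon g(\hat z)+\be g(-\hat z)]+O(r_j).
\end{equation}
As $|g(x)|\le\cut x^j$, the value $g(\max(x,y))$ differs from
$g(x^+)+g(y^+)$ by at most $\omega(x,y)$. Replacing $z$ by $\max(h,h')$
costs $O(m_1^{j-1}/T)=O(r_j)$. Thus
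$\E g(\hat z)=2\E g(\hat h^+)+O(r_j)$. The main term is the same for $g$
and for $g(|\cdot|)$, so \eqref{eq:onejump} applied to $g(|\cdot|)$ gives
the first estimate. The other two follow from it, from
\eqref{eq:onejump}, and from $h=JH$.
\end{proof}

The next order identifies $\kappa$. It is in the spirit of the expansion
near the tricritical point of $(2+p)$-SAT in~\cite{MZ}. For an even
function $\theta$ put
\[
 \Delta\theta(x,y)=\theta(x)+\theta(y)-\tfrac12\theta(x+y)-\tfrac12\theta(x-y).
\]
With $\theta_0(x)=1-e^{-x^2}$ and $W=\min(X,X')$, define
\[
 B(T)=T^2\,\E\,\Delta\theta_0(X,X'),\qquad K(T)=T^2\,\E\,\theta_0(W).
\]
For a centred Gaussian $\xi$ of variance $2$,
\[
 \Delta\theta_0(x,y)=\E[(1-\cos\xi x)(1-\cos\xi y)]
 =\theta_0(x)\theta_0(y)+e^{-x^2-y^2}(\cosh 2xy-1).
\]
The first expression is $O(\cut x^2\cut y^2)$ and the second is at least
$\theta_0(x)\theta_0(y)$. Therefore
\begin{equation}\label{eq:B}
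 B(T)\asymp T^2m_2^2,\qquad B(T)\ge T^2\,\E\,\theta_0(W)^2 .
\end{equation}

\begin{lemma}\label{lem:second}
We have $K(2T)\ge K(T)$ and
\begin{equation}\label{eq:flux}
 B(2T)-B(T)=\kappa\,[K(2T)-K(T)]+O(T^2m_1^2m_2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta(x)=4\theta_0(x/2)-\theta_0(x)$. It is non-negative by
concavity of $1-e^{-u}$, which gives the first claim. With
$\eta=m_1^2m_2$, the second claim reads
\begin{equation}\label{eq:goal}
 \E\Delta\theta(X,X')=\kappa\,\E\theta(W)+O(\eta).
\end{equation}
The function $\theta_+(x)=\theta(x^+)$ is $C^3$, with
$|\theta_+^{(i)}(x)|\le C\cut{x^+}^{4-i}$ for $0\le i\le3$.

Write $\hat h=\sum_a x_a$, where $x_a=\iota_a\hat z_a$ and
$\iota_a=-JJ_a$. Let $\hat h_t$ be the same sum with Poisson$(t\gamma)$
terms, $0\le t\le1$, and let $\nabla_xg(u)=g(u+x)-g(u)$. The $k$-th
derivative of $\E\theta_+(\hat h_t)$ in $t$ is
$\gamma^k\E\nabla_{x_1}\cdots\nabla_{x_k}\theta_+(\hat h_t)$, where
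$x_1,\dots,x_k$ are additional terms with the same $J$. We have
\[
 |\nabla_{x_1}\nabla_{x_2}\nabla_{x_3}\theta_+(u)|\le
 C\cut{x_1}\cut{x_2}\cut{x_3}
 \big(\cut u+\cut{x_1}+\cut{x_2}+\cut{x_3}\big).
\]
This follows from the bound on $\theta_+'''$ if all $|x_a|\le1$, and from
boundedness of $\theta_+,\theta_+',\theta_+''$ otherwise. Since
$\E\cut{\hat h_t}=O(m_1)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \E\theta_+(\hat h)=\gamma\,\E[s\theta_+(\hat z)+\bar s\theta_+(-\hat z)]
 +\frac{\gamma^2}2\E\nabla_{x_1}\nabla_{x_2}\theta_+(0)+O(\eta).
\end{equation}

\emph{The first term.} We have $0\le z-\max(h,h')\le e^{-|h-h'|}$.
Replacing $z$ by the maximum therefore costs at most
$CT^{-1}\E[e^{-|h-h'|}(\cut{\hat h}^3+T^{-3})]$. This is $O(\eta)$, because
$e^{-|h-h'|}\cut{\hat h}\le\cut{\hat h'}+1/T$. As $2\gamma s=1$, the term
becomes
\[
 \E\theta_+(\hat h)+\gamma\int_0^\infty\theta'(x)\,
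 [\bar s\,b(Tx)^2-s\,a(Tx)^2]\,dx+O(\eta).
\]
Let $g(x)=\int_0^{x^+}\theta'(u)[a(Tu)+sf(Tu)]\,du$. Since
$a(Tu)\le f(Tu)\le m_2/\cut u^2$ and $\theta'$ is integrable, we have
$g/(Cm_2)\in\mathcal G_2$. By Lemma~\ref{lem:first},
\[
 \int_0^\infty\theta'(x)[a(Tx)^2-s^2f(Tx)^2]\,dx
 =\E g(\hat h)-s\,\E g(X)=O(\eta).
\]
In the same way $b^2$ may be replaced by $\bar s^2f^2$. Also
$\int_0^\infty\theta'(x)f(Tx)^2dx=\E\theta(W)$. So the first term of
\eqref{eq:taylor} equals
$\E\theta_+(\hat h)+\frac s2\kappa\,\E\theta(W)+O(\eta)$.

\emph{The second term.} The pair $(\iota_1,\iota_2)$ takes each of its
four values with probability $s/2$, except that $(-,-)$ has the additional
mass $1-2s$. The sum of $\nabla_{\pm x}\nabla_{\pm y}\theta_+(0)$ over the
four signs is $-2\Delta\theta(x,y)$. For the additional mass use
\[
 |\nabla_{-x}\nabla_{-y}\theta_+(0)|\le
 C\big(\cut{x^-}^3\cut y+\cut{y^-}^3\cut x\big).
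\]
Since $z^-\le\min(|h|,|h'|)$, we have $\E\cut{\hat z^-}^3\le m_1m_2$, and
this mass contributes $O(\eta)$. The second term is thus
$-\frac s2\gamma^2\E\Delta\theta(\hat z,\hat z')+O(\eta)$.

The function $\Delta\theta(\cdot,y)$ is even and vanishes at $0$. It and
its first two derivatives are $O(\cut y^2)$, so it lies in
$C\cut y^2\mathcal G_2$. Applying Lemma~\ref{lem:first} in each argument
gives $\gamma^2\E\Delta\theta(\hat z,\hat z')=\E\Delta\theta(X,X')+O(\eta)$.
Substituting both terms in \eqref{eq:taylor} proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:mean}
$\E|H|=\infty$.
\end{lemma}

\begin{proof}
Suppose that $\E|H|<\infty$. Then $m_1=O(1/T)$, and $Tm_2\to0$ by
dominated convergence, so $B(T)\to0$. By \eqref{eq:B} and
Lemma~\ref{lem:second}, $B(2T)\ge B(T)-C\sqrt{B(T)}/T$. This implies
$\sqrt{B(2T)}\ge\sqrt{B(T)}-C/T$. Summing over $T,2T,4T,\dots$ gives
$\sqrt{B(T)}\le2C/T$. Hence $T^2m_2$ is bounded, and $\E H^2<\infty$.

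Now take $\varphi(x)=((x-t)^+)^2$ and let $t\to\infty$. For $x>t$ and
every $y$,
\[
 \tfrac12[\varphi(x+y)+\varphi(x-y)]\ge\varphi(x)+\tfrac12y^2 .
\]
In $h=\sum_a\iota_az_a$, at most one index satisfies $\iota_a=1$, $z_a>t$
and $z_a>|z_{a'}|$ for all $a'\ne a$. We sum over such indices by the
Mecke formula for Poisson processes. The event $\iota_a=1$ has probability
$s$, and given this event $J$ is uniform. Let $Z$ be the largest absolute
value of a term in the sum \eqref{eq:rde} for $H$, and let $z$ be
independent of that sum. As $\gamma s=1/2$,
\[
 \E\varphi(h)\ge\tfrac12\,
 \E\big[\ind\{z>t,\,Z<z\}\,(\varphi(z)+\tfrac12H^2)\big].
\]
Finite variance gives $\Prob(Z\ge x)+\Prob(h\ge x)=o(x^{-2})$, and
$\varphi(x)\le x^2\ind\{x>t\}$. Therefore
\begin{align*}
 \E\varphi(h)&\ge\tfrac12\E\varphi(z)+\big(\tfrac14\E H^2-o(1)\big)\Prob(z>t),\\
 \tfrac12\E\varphi(z)&\ge\E[\varphi(h)\ind\{h'<h\}]
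 \ge\E\varphi(h)-o(1)\,a(t).
\end{align*}
These are incompatible, since $\Prob(z>t)\ge a(t)>0$.
\end{proof}

\subsection{A self-adjoint form of the stability condition}

Let $(\cdot,\cdot)$ be the scalar product of $L^2(\R)$. To a vector
$p=(p_0,p_1)$ with positive entries associate the function
\[
 \psi_p(y)=p_0^{-4}\exp\big(-2y-e^{-y}p_1/p_0\big).
\]
Direct calculation gives
\begin{equation}\label{eq:rep}
 (\psi_p,\psi_q)=\frac6{(p_0q_1+p_1q_0)^4},\qquad
 \psi_{D_xp}(y)=\psi_p(y-x),\qquad
 \psi_{U_xp}(y)=e^{-e^{x-y}}\psi_p(y).
\end{equation}
The $\psi_p$ are the positive multiples of the translates of
$\psi_{(1,1)}$, whose Fourier transform $\Gamma(2+i\xi)$ has no zeros. So
they span a dense subspace. By \eqref{eq:rep}, the map
$\psi_p\mapsto\psi_{S_-p}$ extends to a unitary involution $R$.

This involution is close to the reflection $R_0\phi(y)=\phi(-y)$. Checking
on translates of $\psi_{(1,1)}$ shows that $R$ is $R_0$ followed by the
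Fourier multiplier $\mu(\xi)=\Gamma(2+i\xi)/\Gamma(2-i\xi)$. Here
$|\mu|=1$, $\mu(0)=1$ and $\mu'=O(\log(2+|\xi|))$. Hence
$(\mu(\xi)-1)/(i\xi)$ and its derivative are in $L^2$, so it is the
transform of an integrable function. For $\phi\in L^2$ of bounded
variation this gives
\begin{equation}\label{eq:R}
 \|R\phi-R_0\phi\|_{L^1}\le C\cdot(\text{total variation of }\phi).
\end{equation}

Two consecutive factors $U$ in $M_1\cdots M_L$ are separated by
$S_{J'}D_HS_{-J}=D_{J'H}S_\iota$, where $\iota=-JJ'$. Let $V$ be the mean
of the unitary operator that represents this matrix. It is self-adjoint.
Indeed, given $\iota=1$ the operator is a translation with a symmetric
law, and given $\iota=-1$ it is a unitary involution. The mean of the
operator representing $U_h$ is multiplication by
\[
 F(y)=\E\,e^{-e^{h-y}}=\Prob(h+\zeta\le y)>0,
\]
where $\zeta$ is an independent standard Gumbel variable.

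\begin{lemma}\label{lem:op}
If the law of $H$ is stable, then $(\phi,V\phi)\le s\int\phi^2/F$ for
every real $\phi\in L^2$.
\end{lemma}

\begin{proof}
Let $A=2\gamma F^{1/2}VF^{1/2}$, a bounded self-adjoint operator. Let
$\tilde M$ be the part of $M_1\cdots M_L$ from the first factor $U$ to the
last. Then $\|M_1\cdots M_L\|\le e^{|H_1|/2}\|\tilde M\|$, with $H_1$
independent of $\tilde M$. The entries of $\tilde M$ are non-negative, so
$(\psi_p,\psi_{\tilde Mp})\le C_p\|\tilde M\|^{-4}$. Taking expectations,
\[
 \lambda_L\ge c_p\,(F^{1/2}\psi_p,\,A^{L-1}F^{1/2}\psi_p),
\]
with $c_p>0$ independent of $L$. The vectors $F^{1/2}\psi_p$ span a dense
subspace. If $\|A\|>1$, the spectral theorem makes the right side diverge
along odd $L$ for some $p$. So $\|A\|\le1$. Apply this to $\phi/F^{1/2}$
whenever it lies in $L^2$.
\end{proof}

\subsection{The contradiction}

Put $G(T)=T\,\E(1-e^{-X})$. Then
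\[
 G(T)\asymp Tm_1,\qquad G(T/2)\le G(T)\le2G(T/2),\qquad
 G'(T)=\E[1-(1+X)e^{-X}]\le m_2 .
\]
By Lemma~\ref{lem:mean}, $G(T)\to\infty$. Since $f(t)\to0$, it follows
that $Tr_1=1+\int_0^Tf^2=o(G(T))$.

\begin{lemma}\label{lem:hardy}
If the law of $H$ is stable, then $TG'(T)\ge(2\kappa-o(1))\,G(T/2)$ as
$T\to\infty$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $o(G(T))$. Apply Lemma~\ref{lem:op} to
$\phi=u+v$, where
\[
 u(y)=e^{-y/T}\ind\{y>0\},\qquad
 v(y)=\frac{\bar s}s\,F(y)\,e^{y/T}\ind\{y<0\}.
\]
The supremum and the total variation of $\phi$ are bounded uniformly in
$T$. By \eqref{eq:R}, at a cost $O(1)$ we may replace $V$ by the
self-adjoint, positivity-preserving operator
$V_0\phi(y)=\E\phi(\iota(y-J'H))$. Dropping $(v,V_0v)\ge0$, we get
\begin{equation}\label{eq:ray}
 (u,V_0u)+2(v,V_0u)\le s\int u^2/F+s\int v^2/F+O(1).
\end{equation}

Since $\E|\zeta|<\infty$, Lemma~\ref{lem:first} with $j=1$ gives
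\[
 \int_0^\infty(1-F)e^{-2y/T}dy\approx\frac T2\,\E(1-e^{-2\hat h^+})
 \approx s\,G(T/2),\qquad
 \int_{-\infty}^0Fe^{2y/T}dy\approx\bar s\,G(T/2).
\]
Any fixed bounded range of $y$ contributes $O(1)$ to these integrals. As
$1/F=1+(1-F)/F$ and $F(y)\to1$ when $y\to\infty$, the right side of
\eqref{eq:ray} is
\[
 \approx\frac{sT}2+\Big(s^2+\frac{\bar s^3}s\Big)G(T/2).
\]

For the left side let $g(x)=x^+e^{-x}$, which lies in $\mathcal G_1$.
Direct integration, followed by Lemma~\ref{lem:first} and
$\be^2\epsilon+\epsilon^2\be=s/2$, gives
\[
 (u,V_0u)=\frac{sT}2\E e^{-X}+T\,\E[\be^2g(\hat H)+\epsilon^2g(-\hat H)]
 \approx\frac{sT}2\E[(1+X)e^{-X}]=\frac{sT}2-\frac s2\,TG'(T).
\]
For fixed $t$ and $y<-t$ we have
$V_0u(y)\ge\bar s\,\Prob(|H|\le t)\,e^{(y-t)/T}$. Letting $T\to\infty$ and
then $t\to\infty$ gives $(v,V_0u)\ge(\bar s^3/s-o(1))\,G(T/2)$. Thus
\eqref{eq:ray} becomes
\[
 \frac s2\,TG'(T)\ge\Big(\frac{\bar s^3}s-s^2-o(1)\Big)G(T/2),
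\]
and $\bar s^3/s-s^2=s\kappa$.
\end{proof}

Suppose now that the law of $H$ is stable. We derive two incompatible
growth rates for $G$.

By Lemma~\ref{lem:hardy}, $TG'\ge(\kappa-o(1))G$. It follows that
$m_2\asymp m_1$, so $B\asymp G^2$. It also follows that
$G(2T)\ge2^{\kappa/2}G(T)$ for large $T$. The error in \eqref{eq:flux} is
$o(G(T)^2)$. By this geometric growth, the sum of the errors over the
scales $T/2,T/4,\dots$, down to a scale in $[1,2)$, is still $o(G(T)^2)$.
Summing \eqref{eq:flux} therefore gives $B=(\kappa+o(1))K$. Next,
$1-(1+x)e^{-x}\le(1-e^{-x})^2$ for $x\ge0$, so \eqref{eq:B} gives
\[
 TK'(T)=2T^2\,\E[1-(1+W^2)e^{-W^2}]\le2B(T)=(2\kappa+o(1))K(T).
\]
Hence $K(T)\le T^{2\kappa+o(1)}$, and
\begin{equation}\label{eq:upper}
 G(T)\le T^{\kappa+o(1)} .
\end{equation}

On the other hand, since $0<\kappa<1$ we can choose $\beta>\kappa$ with
$2^\beta\beta<2\kappa$. By Lemma~\ref{lem:hardy},
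$TG'(T)>2^\beta\beta\,G(T/2)$ for all $T$ beyond some $T_0$. Choose $c>0$
with $G(T)>cT^\beta$ on $[T_0/2,T_0]$. At a first later point with
$G(T)=cT^\beta$ we would have both $TG'(T)\le\beta cT^\beta$ and
$TG'(T)>2^\beta\beta c(T/2)^\beta=\beta cT^\beta$. So $G(T)>cT^\beta$ for
all $T\ge T_0$, which contradicts \eqref{eq:upper}. Every RS solution at
$\guc$ is therefore unstable.

\section{Below the line: proof of Theorem~\ref{th:cavity}}\label{app:tight}

We keep the notation $f,a,b$. Integrals without limits are over $t>0$, and
constants now depend on $\epsilon$ only.

\begin{lemma}\label{lem:tight}
Let $\epsilon^*<\epsilon<1/2$. Every RS solution with $\gamma<\guc$
satisfies $\int f^2\le C$. In particular $f(t)\le\sqrt{C/t}$.
\end{lemma}

\begin{proof}
Write $H=Y_+-Y_-$, separating the positive and negative terms in
\eqref{eq:rde}. The $Y_\pm$ are independent compound Poisson variables.
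Their intensities on $(0,\infty)$ are
\[
 \nu_+=\gamma[\epsilon\,{\rm Law}(z^+)+\be\,{\rm Law}(z^-)],\qquad
 \nu_-=\gamma[\be\,{\rm Law}(z^+)+\epsilon\,{\rm Law}(z^-)].
\]
Comparing $z$ with $\max(h,h')$ gives, for $T\le\infty$,
\begin{equation}\label{eq:z}
 \E\min(z^+,T)\le\int_0^T(2a-a^2)+\log2,\qquad
 \E\min(z^-,T)\le\int_0^Tb^2 .
\end{equation}
By subadditivity,
$\int_0^Ta\le\gamma\,\E[s\min(z^+,T)+\bar s\min(z^-,T)]$ and
$\int_0^Tf\le\gamma\,\E\min(|z|,T)$. With \eqref{eq:z} these yield
$(1-2\gamma s)\int_0^Tf\le C(1+\int_0^Tf^2)$. Since $2\gamma s<1$ and
$f\to0$, the mean $\E|H|$ is finite.

Let $P_\pm(t)=\Prob(Y_\pm>t)$, and put
\[
 W_2=\E\min(Y_+,Y_-)=\int P_+P_-,\qquad W_3=\E\min(Y_+,Y_-,Y_-').
\]
From $\E H^\pm=\E Y_\pm-W_2$ we get
$\int a=\gamma(s\E z^++\bar s\E z^-)-W_2$. By \eqref{eq:z},
\begin{equation}\label{eq:W}
 W_2\le1+\gamma\int(\bar sb^2-sa^2).
\end{equation}
Let $p(t)=\Prob(H>t)\le P_+(t)$ and $n(t)=\Prob(H<-t)\le P_-(t)$. Then
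$a=\be p+\epsilon n$ and $b=\epsilon p+\be n$, so
\begin{equation}\label{eq:form}
 \bar sb^2-sa^2=C_1n^2+s(1-2s)\,pn-C_2p^2,\qquad
 C_1=\bar s\be^2-s\epsilon^2>0,\quad C_2=s\be^2-\bar s\epsilon^2>0 .
\end{equation}

Put $c=\epsilon/\be$, so that $\nu_\pm\ge c\nu_\mp$. For a positive
compound Poisson variable $Y$, the quantity $\E\min(Y,t)$ is concave as a
function of a scalar multiplying the intensity, since second differences
of $\min(\cdot,t)$ are non-positive. Hence
$\E\min(Y_\pm,t)\ge c\,\E\min(Y_\mp,t)$. Taking $t=Y_\mp'$ gives
$\int P_\mp^2\le W_2/c$.

We now bound the three terms of \eqref{eq:form}. Clearly
$\int pn\le W_2$. On the event $Y_-\le Y_-'$ we have
$\min(H^-,Y_-')=\min(Y_-,Y_-')-\min(Y_+,Y_-,Y_-')$. By symmetry,
\[
 \int n^2\le\E\min(H^-,Y_-')\le\int P_-^2-\frac{W_3}2
 \le\frac{W_2}c-\frac{W_3}2 .
\]
Since $Y_+=H^++\min(Y_+,Y_-)$, subadditivity gives
$\int pP_-=\E\min(H^+,Y_-')\ge W_2-W_3$. Therefore
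\[
 \int p^2\ge2c\int pP_--c^2\int P_-^2\ge cW_2-2cW_3 .
\]
Evaluating \eqref{eq:form} at $(p,n)=(\epsilon,\be)$ shows that
$C_1/c+s(1-2s)-cC_2=2s\kappa$. Consequently
\[
 \int(\bar sb^2-sa^2)\le2s\kappa\,W_2+(2cC_2-C_1/2)\,W_3 .
\]

If $\epsilon\le0.28$, then
\[
 \frac{C_1}{C_2}=\frac{1+\bar s(1-2\epsilon)}{1-\bar s(1-2\epsilon)}
 >1.7>\frac{14}9\ge4c .
\]
The coefficient of $W_3$ is negative, and \eqref{eq:W} gives
$W_2\le1+\kappa W_2$. If $\epsilon\ge0.28$, we simply drop the term
$-C_2p^2$ and use $\int n^2\le W_2/c$. Then \eqref{eq:W} gives
\[
 W_2\le1+\Big(\frac{\bar s}{4c^2}+\frac12-\frac{5s}4\Big)W_2 .
\]
The bracket decreases with $\epsilon$ and is less than $0.983$ at
$\epsilon=0.28$. In both cases $W_2\le C$. Finally
$\int f^2\le\int(P_++P_-)^2\le(2+2/c)W_2$.
\end{proof}

Suppose there were stable solutions at connectivities
$\gamma_k\uparrow\guc$. By Lemma~\ref{lem:tight} a subsequence converges
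weakly to a law on $\R$, and this law solves \eqref{eq:rde} at $\guc$. The
function averaged in \eqref{eq:lambda} is bounded and continuous, so the
limit has $\lambda_L\le1$ for every $L$. This contradicts
Appendix~\ref{app:crit}, and proves Theorem~\ref{th:cavity}.\qed

\section{From instability to symmetry breaking: proof of
Theorem~\ref{th:main}}\label{app:rsb}

\subsection{Reconstruction from few observations}

For a law $\pi$ on $\R$, the \emph{$\pi$-tree} of depth $\ell$ is built as
follows. Starting from a root $o$, each variable at depth less than $\ell$
has Poisson$(\gamma)$ clauses below it, each with two new variables and
independent signs. Each variable $v$ at depth $\ell$ receives an
independent field $H_v\sim\pi$. A satisfying assignment has weight
$\exp\sum_vH_v\sigma_v$, the sum being over depth $\ell$. For any other
variable $v$, let $H_v$ be its log-odds in its own subtree. If $\pi$ is an
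RS solution then all these fields have law $\pi$, and restriction to a
smaller depth gives again a $\pi$-tree.

Independently, \emph{hide} each clause with probability $\delta$ and
\emph{observe} each variable with probability $\alpha$. Consider the
observed variables that are joined to $o$ without crossing a hidden
clause. Given the tree, its fields and its marks, let $d$ be the total
variation distance between their joint laws conditional on $\sigma_o=1$
and on $\sigma_o=0$. Hidden clauses still act on the measure.

The following lemma is a form of robust reconstruction~\cite{JM}. Its
proof uses the weighted linear estimator of~\cite{EKPS}.

\begin{lemma}\label{lem:rec}
Let $\pi$ be an unstable RS solution with $\gamma\le\guc$. There are
$\delta_0,c>0$ such that $\liminf_{\ell\to\infty}\E d\ge c$ for all
$\delta\le\delta_0$ and all $\alpha\in(0,1]$.
\end{lemma}

\begin{proof}
The product $M_1\cdots M_L$ has four positive entries unless all its $L-1$
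internal signs $\iota$ equal $1$. That event contributes at most
$(2\gamma)^Ls^{L-1}\le1/s$ to $\lambda_L$. Since $\lambda_L$ is unbounded,
we can choose $L$, then $b>1$ and $\delta_0>0$, such that
$\Prob(|H|\le2\log b)\ge1/2$ and
\[
 \lambda:=(2\gamma(1-\delta_0))^L\,
 \E\big[\|M_1\cdots M_L\|^{-4}\,\ind\{\text{all entries lie in }[1/b,b]\}\big]>1 .
\]
As $\E d$ is non-increasing in $\delta$ and non-decreasing in $\ell$, it
suffices to treat $\delta=\delta_0$ and $\ell=nL$, with $n$ large.

Cut the paths from $o$ into blocks of $L$ steps. A block is \emph{good} if
it crosses no hidden clause and its matrix $M$ has all entries in
$[1/b,b]$. Give a good block the weight $\|M\|^{-4}\in[(2b)^{-4},1]$, and
any other block the weight $0$. For $v$ at depth $kL$, let $w_v$ be the
product of the weights above $v$. By the Mecke formula, a sum over
variables $v$ at a given depth may be computed with independent step
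matrices along the path, independent also of the subtree of $v$. In
particular $\E\sum_vw_v=\lambda^k$.

Let $\xi_v$ be $\sigma_v$ centred and normalised to unit variance, and let
$\rho_v=\langle\xi_o\xi_v\rangle$. For binary variables on a tree, these
correlations multiply along paths. The joint law of $(\sigma_o,\sigma_v)$
is proportional to the entries of $MD_{H_v}$, where $M$ is the matrix of
the path. This matrix has determinant $\pm1$, so
$|\rho_v|\ge\frac14\|MD_{H_v}\|^{-2}$. Hence
\begin{equation}\label{eq:rho}
 \rho_v^2\ge w_v/C\qquad\text{if }|H_v|\le2\log b .
\end{equation}
The condition on the field always holds at the top of a good block. Here
and below $C$ does not depend on $\alpha$ or $n$.

For $v$ at depth $nL$ let $t_v=\lambda^{-n}w_v\ind\{|H_v|\le2\log b\}$, and
set
\[
 Y=\sum_{v\ \rm observed}\frac{t_v\,\xi_v}{\alpha\,\rho_v}.
\]
Then $\E\langle Y\xi_o\rangle=\E\sum_vt_v\ge1/2$. By \eqref{eq:rho}, the
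diagonal terms of $\E\langle Y^2\rangle$ total at most
$C\lambda^{-n}/\alpha$.

Consider $v_1\ne v_2$ with $t_{v_1}t_{v_2}>0$. Let $u$ be their last
common ancestor at a depth of the form $kL$, and let $u_1\ne u_2$ be their
ancestors at depth $(k+1)L$. Multiplicativity and \eqref{eq:rho} give
\[
 \frac{|\langle\xi_{v_1}\xi_{v_2}\rangle|}{|\rho_{v_1}\rho_{v_2}|}
 \le\frac1{|\rho_{u_1}\rho_{u_2}|}\le\frac C{w_u}.
\]
Bound by $1$ the weights of the two blocks directly below $u$. The number
of pairs $(u_1,u_2)$ below $u$ has finite mean, and their subtrees are
independent. So the pairs with a given $k$ contribute at most
$C\lambda^{-2n}\lambda^k\lambda^{2(n-k-1)}\le C\lambda^{-k}$. Summing over
$k$, we get $\E\langle Y^2\rangle\le C$ once $\lambda^n\ge1/\alpha$.

Let $g\in[0,1]$ be the conditional mean of $\sigma_o$ given the
observations that define $d$. Since $Y$ is a function of them,
\[
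 \langle Y\xi_o\rangle^2\le\langle Y^2\rangle\,
 \frac{\cov(g,g)}{\cov(\sigma_o,\sigma_o)}
 =\langle Y^2\rangle\big(\langle g\,|\,\sigma_o=1\rangle
 -\langle g\,|\,\sigma_o=0\rangle\big)\le\langle Y^2\rangle\,d .
\]
By Cauchy--Schwarz, $1/4\le\E\langle Y^2\rangle\,\E d\le C\,\E d$.
\end{proof}

\subsection{Consequences of replica symmetry}

Fix $\epsilon\in[0.273,1/2)$ and take $\gamma_0$ from
Theorem~\ref{th:cavity}. Suppose that $\int_IQ_N\to0$ along a subsequence,
for some $I$ of measure $|I|>0$. We may assume that $I$ lies in a compact
subinterval of $(\gamma_0,\guc)$.

We first choose connectivities at which the fields stay finite. Let
$\Psi(\Phi)$ be the logarithm of the number of solutions, or $-N$ if there
are none. For an additional random clause $e$, let
$u_N(\gamma)=\E[\Psi(\Phi)-\Psi(\Phi+e)]\ge0$. The derivative of $\E\Psi$
in $\gamma$ is $-Nu_N/3$, so $\int_0^\infty u_N\le3(1+\log2)<6$. We can
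therefore choose $\gamma_N\in I$ with
\[
 u_N(\gamma_N)\le12/|I|,\qquad Q_N(\gamma_N)\to0 .
\]
From now on $\Phi$ has connectivity $\gamma_N$.

Let $H_i\in[-\infty,\infty]$ be the log-odds of $\sigma_i$, and take $e$ on
the variables $1,2,3$. If $|H_1|,|H_2|>t$, then with probability at least
$\epsilon^2$ the signs of $e$ make each of its first two literals False
with probability at most $e^{-t}$. At most a fraction $2e^{-t}$ of the
solutions then survive. By exchangeability and Jensen's inequality, for
$1\le t\le N$,
\[
 \Prob(\text{SAT},|H_1|>t)^2\le
 \Prob(\text{SAT},|H_1|>t,|H_2|>t)+\frac1N
 \le\frac{12}{|I|\,\epsilon^2(t-\log2)}+\frac1N .
\]
Pass to a subsequence along which $\gamma_N\to\gamma\in(\gamma_0,\guc)$
and $\Prob(\text{SAT})\to p_*$. By \eqref{eq:sat} and monotonicity,
$p_*>0$. By the last display we may also assume that, given SAT, the
empirical law $\pi_N$ of the $H_i$ converges in distribution to a random
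probability measure $\pi$ on $\R$.

The next lemma is the standard passage from pairwise decorrelation to the
cavity equations~\cite{BC,CP}. We include the proof because our
constraints are hard.

\begin{lemma}\label{lem:local}
Fix $\ell\ge1$, and let $\Phi'$ be $\Phi$ or $\Phi+e$, with $e$ on the
variables $1,2,3$. Then $\Prob(\Phi'\text{ is SAT})\to p_*$. Given this
event, consider the depth-$\ell$ neighbourhoods of $1,2,3$ in $\Phi$,
together with the joint law of their variables in a random solution of
$\Phi'$. They converge in distribution to three $\pi$-trees, independent
given $\pi$, with their product measure. If $\Phi'=\Phi+e$, that measure is
conditioned on $e$. Moreover, $\pi$ is almost surely an RS solution at
$\gamma$.
\end{lemma}

\begin{proof}
The neighbourhoods converge to three disjoint Poisson trees. Condition on
them, and delete their clauses and $e$ to obtain $\Phi^-$. This formula is
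distributed as $\Phi$, conditioned on the $k$ variables at depth less than
$\ell$ being isolated. Up to relabelling, its density with respect to the
law of $\Phi$ is proportional to the number of $k$-tuples of isolated
variables. The number of isolated variables is concentrated around
$e^{-\gamma}N$, so this density tends to $1$ in $L^1$. Thus $\Phi^-$ has
the same limits $p_*$ and $\pi$, and the same vanishing covariances. The
variables at depth $\ell$ form a uniformly random tuple of its other
variables.

For two solutions of $\Phi^-$ let
$q=N^{-1}\sum_i(\sigma_i-\langle\sigma_i\rangle)(\sigma_i'-\langle\sigma_i\rangle)$.
For every $r\ge2$,
\[
 N^{-r}\sum_{i_1,\dots,i_r}\Big\langle\prod_{j=1}^r
 (\sigma_{i_j}-\langle\sigma_{i_j}\rangle)\Big\rangle^2
 =\langle q^r\rangle\le\langle q^2\rangle
 =N^{-2}\sum_{i,j}\cov(\sigma_i,\sigma_j)^2 .
\]
So any fixed number of random variables are asymptotically independent in
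a solution of $\Phi^-$, with fields drawn independently from $\pi$.

The deleted clauses form a forest, which is satisfiable, and the limiting
fields are finite. The fraction of solutions of $\Phi^-$ that satisfy
these clauses is therefore bounded away from zero in probability.
Conditioning on them proves the stated convergence. The same argument with
one more random variable shows that its marginal changes by $o(1)$. So the
empirical field laws of $\Phi^-$ and $\Phi'$ converge jointly to the same
$\pi$.

Finally take $\ell=1$ and $\Phi'=\Phi$. Let $\tilde\pi$ be the law of the
sum in \eqref{eq:rde} when its inputs have law $\pi$. For bounded
continuous $\Xi$ and $g$, exchangeability gives
\[
 \E\Big[\Xi(\pi)\!\int g\,d\pi\Big]
 =\lim_N\E[\Xi(\pi_N)g(H_1)\,|\,\text{SAT}]
 =\E\Big[\Xi(\pi)\!\int g\,d\tilde\pi\Big].
\]
Hence $\pi=\tilde\pi$ almost surely.
\end{proof}

\subsection{An entropy bound}

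We now compare two amounts of information. Using entropy to exclude a
local structure on a random graph is in the spirit of~\cite{BS,BBS}.

Fix $\delta,\alpha\in(0,1)$ and positive integers $\ell,K,k$. In $\Phi$,
hide each clause with probability $\delta$ and observe each variable with
probability $\alpha$. Let $\mathcal F$ consist of the unhidden formula,
the set of observed variables, and the number $m$ of hidden clauses. Given
$\mathcal F$, the hidden clauses $e_1,\dots,e_m$ are independent random
clauses. Let $O_i$ be the set of observed variables within distance $\ell$
of $i$ in the unhidden formula. Replace it by the empty set if it has more
than $K$ elements.

If $\Phi$ is SAT, choose for each $i$ a function
$y_i:\{0,1\}^{O_i}\to\{0,1\}$ that maximises $\cov(y_i,\sigma_i)$. Draw
independent solutions $\sigma^1,\tau^1,\dots,\sigma^k,\tau^k$ of $\Phi$.
Let the message $\mathcal A$ consist of the tables of all the $y_i$ and of
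the observed bits of these solutions. If $\Phi$ is UNSAT, the message says
only that. Its conditional entropy satisfies
\begin{equation}\label{eq:ent}
 {\rm Ent}(\mathcal A\,|\,\mathcal F)\le(1+2^KN+2k\alpha N)\log2 .
\end{equation}
The tables may depend on the hidden clauses in any way. What matters is
that their cost does not grow with $k$.

For a clause $e$ whose first two variables are $i,j$, put
\[
 c(e)=\cov(y_i,y_j),\qquad
 W(e)=\frac1{2k}\sum_{r=1}^k
 [y_i(\sigma^r)-y_i(\tau^r)]\,[y_j(\sigma^r)-y_j(\tau^r)].
\]
Both are set to zero if $\Phi$ is UNSAT. The value $W(e)$ is determined by
$\mathcal F$, $\mathcal A$ and $e$. Given the marked formula and $e$, it is
an average of $k$ independent terms in $[-\frac12,\frac12]$, each of mean
$c(e)$.

Let $e'$ be a random clause independent of everything else. By
Lemma~\ref{lem:local} with $\Phi'=\Phi$, we have $c(e')\to0$ in
probability. Hoeffding's inequality gives
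$\Prob(|W(e')-c(e')|>t)\le2e^{-2kt^2}$. Hence
$\E e^{kW(e')^2}\le3+o(1)$ as $N\to\infty$.

Now condition on $\mathcal F$. The variational inequality for relative
entropy bounds the mutual information of $e_a$ and $\mathcal A$ from below
by
\[
 \E[kW(e_a)^2\,|\,\mathcal F]-\log\E[e^{kW(e')^2}\,|\,\mathcal F].
\]
As the $e_a$ are independent, these mutual informations sum to at most the
entropy of $\mathcal A$. We average over $\mathcal F$ and use
\eqref{eq:ent}, Jensen's inequality, $\log x\le x$, and
$m/N\to\delta\gamma/3$ in $L^1$. This gives
\[
 \limsup_{N}\frac1N\,\E\sum_{a=1}^mc(e_a)^2
 \le2\alpha+\frac{2^K+\delta\gamma}k .
\]
The left side does not depend on $k$, so it is at most $2\alpha$.

By the Mecke formula, $N^{-1}\E\sum_ac(e_a)^2$ is $\delta\gamma_N/3$ times
the mean of $c(e)^2$ in the formula $\Phi+e$, with $e$ hidden. We evaluate
it by Lemma~\ref{lem:local}. In the limit, $y_1$ and $y_2$ depend on
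disjoint trees joined by $e$, so
\[
 \cov(y_1,y_2)=\cov(\sigma_1,\sigma_2)\prod_{i=1,2}
 \big(\langle y_i\,|\,\sigma_i=1\rangle-\langle y_i\,|\,\sigma_i=0\rangle\big).
\]
If tree $i$ has at most $K$ variables, the maximising choice of $y_i$
makes the $i$-th factor equal to the distance $d_i$ of that tree. Letting
$K\to\infty$, we conclude that for all $\ell,\delta,\alpha$,
\begin{equation}\label{eq:final}
 \frac{\delta\gamma p_*}3\,
 \E\big[d_1^2\,d_2^2\,\cov(\sigma_1,\sigma_2)^2\big]\le2\alpha .
\end{equation}

By Lemma~\ref{lem:local} and Theorem~\ref{th:cavity}, $\pi$ is almost
surely unstable. Taking a countable union in Lemma~\ref{lem:rec}, we find
deterministic $\delta,c,t>0$ such that, with positive probability, $\pi$
has the following two properties. First, $\liminf_\ell\E[d\,|\,\pi]\ge c$
for every $\alpha$. Second, $\pi([-t,t])\ge1-c/2$. For such $\pi$,
\[
 \liminf_{\ell\to\infty}\E\big[d^2\,\ind\{|H_o|\le t\}\,\big|\,\pi\big]\ge c^2/4 .
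\]
If the three root fields lie in $[-t,t]$, each literal of $e$ is True with
probability at least $e^{-2t}/3$. Two literals are never True together, so
$|\cov(\sigma_1,\sigma_2)|\ge e^{-4t}/9$. The trees are independent given
$\pi$. By Fatou's lemma, the lower limit as $\ell\to\infty$ of the left
side of \eqref{eq:final} is at least a positive constant that does not
depend on $\alpha$. Taking $\alpha$ small gives a contradiction.

This proves the first claim of Theorem~\ref{th:main}. The second follows
by dominated convergence, applied to the set of $\gamma$ at which
$Q_N(\gamma)\to0$.\qed

\section{The symmetric region: proof of Theorem~\ref{th:rs}}\label{app:rs}

As in~\cite{2SAT}, we follow the extremal boundary conditions. On the
infinite Poisson tree, give each variable at depth $\ell$ the interval of
fields $[-\infty,\infty]$. Propagate the intervals upwards through the
operations in \eqref{eq:rde}, all of which are monotone in each argument.
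The interval $I_\ell$ at the root contains its log-odds under every
feasible boundary condition. The $I_\ell$ decrease to an interval $I$.

For a function $g$ put $|I|_g=g(\sup I)+g(-\inf I)$, which is unchanged
under $I\mapsto-I$. First take $g(x)=\min(x^+,t)$. Then $|\cdot|_g$ is
subadditive under sums of intervals, and for any two intervals
\begin{equation}\label{eq:pair}
 |I\oplus I'|_g+|(-I)\oplus(-I')|_g\le|I|_g+|I'|_g+2\log2 .
\end{equation}
Indeed, with $\max$ in place of $\oplus$ there is equality without the
constant, because the maximum and the minimum of two numbers are those two
numbers.

Each of the sign patterns $(+,+)$ and $(-,-)$ of the two children of a
clause has probability at most $\be^2$. Each of the other two has
probability $\epsilon\be$. Pairing opposite patterns in \eqref{eq:pair},
\[
 \E|I_{\ell+1}|_g\le2\be\gamma\,(\E|I_\ell|_g+\log2).
\]
Since $2\be\gamma<1$, the mean $\E|I|_g$ is bounded uniformly in $t$. So
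the endpoints of $I$ are integrable, and by continuity the limiting
intervals obey the recursion.

Now take $g(x)=x$, so that $|I|_g$ is the length. The identity
$(x\oplus y)-((-x)\oplus(-y))=x+y$ turns \eqref{eq:pair} into an equality
without the constant. Hence $\E|I|_g\le2\be\gamma\,\E|I|_g$, and $I$ is
almost surely a single point.

In the formula $\Phi$, the depth-$\ell$ neighbourhood of variable $1$
converges to this tree, and with probability tending to one it does not
contain variable $2$. Then $|\cov(\sigma_1,\sigma_2)|$ is at most the
length of the image of $I_\ell$ under $x\mapsto e^x/(1+e^x)$. Letting
$N\to\infty$ and then $\ell\to\infty$ gives $Q_N\to0$.\qed

\end{document}
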